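\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Which Time-Consistent Risk Measures Can Be Learned?\\ The Sample Complexity of Risk-Averse Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nesting a one-step risk measure gives a time-consistent objective for reinforcement learning (RL), but the general guarantees for learning such objectives without a simulator are exponential in the horizon. We consider discounted Markov decision processes with total reward at most one. For every Lipschitz, law-invariant convex risk measure, we determine the number of episodes needed to find a near-optimal policy, up to a polynomial and jointly in the numbers of states and actions, the discount factor and the accuracy. The answer is governed by the safest small gamble that the risk measure rejects. In particular, polynomially many episodes suffice if and only if the risk premium is at most a constant times the variance, and in that case no dependence on the horizon is needed. All optimized certainty equivalents with a smooth utility satisfy this condition. No coherent risk measure other than the expectation does. We also characterize when a horizon-free bound exists, and we give explicit rates for conditional value-at-risk (CVaR) and its mixtures with the expectation.
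\end{abstract}

\section{INTRODUCTION}

A controller that is trained from experience often has to guard against bad outcomes as well as perform well on average. When it acts over many stages, its attitude to risk should also be \emph{time consistent}: a continuation that will be preferred tomorrow in every state should be preferred today. In a Markov decision process (MDP), the standard way to achieve this is to apply a one-step risk measure to the continuation value at every stage. The resulting nested objective satisfies a Bellman equation \cite{rus10,bg22}.

Yu and Shen \cite{ys22} looked for time-consistent objectives that reinforcement learning (RL) can handle. They adapted the expected conditional risk measures of \cite{hp16} to discounted MDPs. For a mixture of the expectation and conditional value-at-risk (CVaR), they reduced the problem to a risk-neutral one. Their objective measures the risk of each stage reward separately and then averages over histories. This leaves the question of which objectives remain learnable when risk is measured on the whole continuation value.

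When the model is known, the nested Bellman operator is a sup-norm contraction, and recent work of OpenAI approximates such fixed points in polynomial time (see \cite{fea26}). When a simulator can be queried at any state, sample bounds are available for CVaR \cite{dkz25} and for optimized certainty equivalents (OCEs) \cite{mt26}. Less is known when the learner has to reach the states itself. For finite horizons, Ref.~\cite{dwh23} proved upper and lower bounds for nested CVaR that are exponential in the horizon. Refs.~\cite{xgh23,ll24,rz26} proved upper bounds for OCEs, Lipschitz risk measures and mini-batch risk measures. These bounds multiply one constant per stage, so they stay exponential even when the total reward is at most one. The entropic risk measure avoids this loss through its exponential Bellman equation \cite{fei21,ev26}.

In the risk-neutral case, Jiang and Agarwal \cite{ja18} asked whether a long horizon makes learning harder once the total reward is normalized. Refs.~\cite{lwy21,zjd22} showed that the number of episodes can be bounded independently of the horizon.

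We answer both questions for all Lipschitz, law-invariant convex risk measures in discounted MDPs. Let $N$ be the number of episodes needed to find an $\varepsilon$-optimal policy with $n$ states, $A$ actions and discount factor $\gamma$, and let $k=\log(1/\varepsilon)$. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, once $n$ and $k$ exceed a constant,
\begin{equation}\label{eq:main}
\log N\;\asymp\;\log\frac{nA}{\varepsilon}+\min\{n,k\}\,\beta_{\lceil n/k\rceil}(\gamma).
\end{equation}
Here $\beta_d(\gamma)$ is a one-step index of aversion to gambles whose stakes are multiples of $1/(4d)$. All constants depend only on the Lipschitz constant. Theorem~\ref{thm:class} deduces that $N$ is polynomial if and only if
\begin{equation}\label{eq:quad}
\E X-\rho(X)\le K\Var X\qquad\text{for some $K$ and all $X$ with values in $[0,1]$},
\end{equation}
and that the polynomial can then be taken independent of $\gamma$. Condition \eqref{eq:quad} is a uniform version of second-order risk aversion in the sense of \cite{ss90}. To our knowledge, neither this characterization nor a horizon-free bound for a general class of nested risk measures was known.

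Several tools are borrowed. Exploring until transitions become known goes back to \cite{ks02}, and multiplicative estimates of transition probabilities are central to \cite{lwy21,zjd22}. Ref.~\cite{hlwx25} bounds the cost of online robust RL in terms of a ratio of worst-case to nominal visitation probabilities. Our main step is to bound such a change of measure by the one-step index, tightly enough to match the lower bound. It uses the forest formulas for Markov chains \cite{fw12,cha82} and Khas'minskii's moment argument \cite{kha59}.

\section{Preliminaries}

\subsection{Markov Decision Processes and Episodes}

An MDP has $n$ states, $A\ge2$ actions, transition probabilities $P(\cdot|s,a)$, deterministic rewards $r(s,a)\ge0$, an initial state $s_1$ and a discount factor $\gamma\in[1/2,1)$. We write $H=1/(1-\gamma)$. All MDPs are \emph{normalized}: $\sum_t\gamma^{t-1}r(s_t,a_t)\le1$ along every path, from any state, whose transitions have positive probability. This holds, for example, if $r\le1-\gamma$.

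The learner knows everything except $P$. An \emph{episode} starts at $s_1$ and stops with probability $1-\gamma$ after each observed transition. A state counts as visited when an action is taken there.

Fix a deterministic stationary policy, and write $P$ also for its transition matrix. The matrix $G_P=(I-\gamma P)^{-1}$ gives the expected numbers of visits in an episode. For a function $w$ from states to $[0,1]$, let each visit to $s$ independently \emph{mark} the episode with probability $w(s)$. The probability of at least one mark, as a function of the starting state, is
\[
F_P[w]=\big(I-\gamma\operatorname{diag}(1-w)P\big)^{-1}w .
\]
The following perturbation bound is classical.

\begin{lemma}\label{lem:forest}
If two transition matrices $P,P'$ on $n$ states agree entrywise within a factor $e^\kappa$, then $G_P$ and $G_{P'}$ agree entrywise within a factor $e^{2n\kappa}$. So do $F_P[w]$ and $F_{P'}[w]$.
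\end{lemma}
\begin{proof}
Let $B=\gamma\operatorname{diag}(1-w)P$, with $w=0$ in the case of $G_P$. By the all-minors matrix-tree theorem \cite{cha82}, the determinant and cofactors of $I-B$ are polynomials of degree at most $n$, with nonnegative coefficients, in the off-diagonal entries of $B$ and the row sums of $I-B$. These row sums do not depend on $P$. Apply Cramer's rule.
\end{proof}

\subsection{One-Step Risk Measures}

We evaluate rewards, so a convex risk measure appears as a concave functional. Its arguments are random variables with finitely many values on an atomless probability space.

\begin{definition}\label{def:rho}
A one-step risk measure is a functional $\rho$ such that:
\begin{enumerate}
\item $\rho(X)$ depends only on the law of $X$;
\item $\rho$ is nondecreasing and concave;
\item $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$ for constants $c$;
\item for some $L\ge1$, $|\rho(X)-\rho(Y)|\le L\,\E|X-Y|$ whenever $|X|,|Y|\le1$.
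\end{enumerate}
It is coherent if it is also positively homogeneous.
\end{definition}

Examples include CVaR, spectral risk measures with bounded spectrum, and all OCEs with a finite concave utility. Every such $\rho$ satisfies
\begin{equation}\label{eq:jensen}
\rho(Y)\le\rho(\E[Y|X]),\qquad\text{and in particular}\qquad\rho(Y)\le\E Y .
\end{equation}
To see this, represent $Y$ as its conditional quantile given $X$, evaluated at an independent uniform variable $U$. The shifts $U+i/m \bmod 1$, $1\le i\le m$, give copies of $Y$ whose average tends uniformly to $\E[Y|X]$. Concavity and sup-norm continuity then give \eqref{eq:jensen}.

For a distribution $p$ on the states, write $\rho_p(V)=\rho(V(s'))$ with $s'\sim p$. Let $q$ be a supergradient of $\rho_p$ at a vector $V$ with entries in $[0,1]$, and let $\psi=\rho_p(V)-q\cdot V$. Properties 2 and 3 make $q$ a probability vector, and
\begin{equation}\label{eq:super}
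\rho_p(X)\le q\cdot X+\psi\ \ \text{for all }X,\qquad \psi\ge0,\qquad q\le Lp .
\end{equation}
The second assertion is the case $X=0$ of the first. The third follows from $X=V-\one_{\{j\}}$ and property 4.

\subsection{Nested Time-Consistent Objectives}

The value of a deterministic stationary policy $\pi$ is the nested functional $r_1+\gamma\rho(r_2+\gamma\rho(r_3+\cdots))$, with each $\rho$ applied conditionally on the past. It is time consistent because $\rho$ is monotone. Equivalently, it is the unique fixed point of the contraction
\[
V^\pi(s)=r(s,\pi(s))+\gamma\,\rho_{P(\cdot|s,\pi(s))}(V^\pi).
\]
Normalization gives $0\le V^\pi\le1$. Choose a supergradient at $V^\pi$ in each state and collect these vectors in a \emph{worst-case matrix} $Q$. Then
\begin{equation}\label{eq:budget}
V^\pi=r+\gamma\psi+\gamma QV^\pi,\qquad\text{so that}\qquad G_Q(\gamma\psi)\le V^\pi\le1 .
\end{equation}

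\begin{definition}
$N=N_\rho(n,A,\gamma,\varepsilon)$ is the least number of episodes with which some learner, in every normalized MDP with these parameters, returns with probability at least $2/3$ a deterministic stationary policy $\hat\pi$ such that $V^{\hat\pi}(s_1)\ge\max_\pi V^\pi(s_1)-\varepsilon$.
\end{definition}

Throughout, $k=\log(1/\varepsilon)\ge1$.

\section{Sample Complexity of RL with Time-Consistent Risk Measures}

The difficulty of learning comes from states that matter to a risk-averse agent but are rarely reached. We measure this effect with a single step of $\rho$.

\begin{definition}\label{def:index}
For an integer $d\ge1$, let $\delta=1/(4d)$. A $d$-gamble is a random variable with values in the grid $\delta\mathbb Z\cap[-1/4,1/4]$. The rejection index is
\[
\beta_d(\gamma)=\sup\big\{\beta\ge0:\ \text{some $d$-gamble $Y$ has }\E e^{-\beta Y}\le1\text{ and }\rho(Y)<-(1-\gamma)\big\},
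\]
with $\sup\emptyset=0$. We put $\Lambda=\min\{n,k\}\,\beta_{\lceil n/k\rceil}(\gamma)$.
\end{definition}

The positive root of $\E e^{-\beta Y}=1$ is the Lundberg exponent of $Y$, and its reciprocal is the riskiness index of Aumann and Serrano \cite{as08}. Thus $1/\beta_d$ is the riskiness of the safest $d$-gamble that $\rho$ rejects by the margin $1-\gamma$.

The index is finite. Let $c_\rho=\inf\rho(\one_U)/\Pr(U)\ge0$, the infimum being over events of positive probability. If a $d$-gamble has $\E e^{-\beta Y}\le1$ with $\beta>0$, then
\[
(e^{\beta\delta}-1)\,\E Y_-/\delta\le\E(e^{\beta Y_-}-1)\le\Pr(Y>0).
\]
Concavity gives $\rho(Y_+)\ge\delta c_\rho\Pr(Y>0)$. Hence
\[
\rho(Y)\ge\rho(Y_+)-L\,\E Y_-\ge\delta\Pr(Y>0)\Big(c_\rho-\frac{L}{e^{\beta\delta}-1}\Big),
\]
and therefore
\begin{equation}\label{eq:indexbound}
\beta_d(\gamma)\le4d\,\log\Big(1+\frac{L}{c_\rho+4d/H}\Big).
\end{equation}

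\subsection{The Lower Bound}

A random walk whose steps are a safe but rejected gamble rarely descends, yet $\rho$ gives the descent a constant weight. We repeat this effect along a chain.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $n_0$, depending only on $L$, such that
\[
\log N\ge c\,\big(\log(nA/\varepsilon)+\Lambda\big)\qquad\text{whenever }n,k\ge n_0 .
\]
\end{theorem}

\begin{proof}
Let $m=\lceil2L\rceil$, $n_0=4(m+2)\ge16$ and $d=\lceil n/k\rceil$. For $v\in[0,1]$, let $[v]$ denote an absorbing state with reward $(1-\gamma)v$, and hence value $v$. Unspecified rewards are zero, and actions have no effect unless stated. All rewards are at most $1-\gamma$, so our MDPs are normalized.

Suppose first that $\beta_d(\gamma)>0$. Take $\beta\ge\beta_d(\gamma)/2$ and a $d$-gamble $Y$ with $\E e^{-\beta Y}\le1$ and $\rho(Y)<-(1-\gamma)$.

\emph{A walk.} Take the at most $d$ grid points $x$ with $|x|<1/8$ as states, each with reward $1-\gamma$. From $x$, move to $x+Y$. If $x+Y\ge1/8$, move instead to $[1]$. If $x+Y\le-1/8$, move instead to an exit state. Since $e^{-\beta x}$ is a supermartingale along the walk, the exit is reached from $0$ with probability at most $e^{-\beta/8}$.

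Let $g(y)$ be the value at $0$ when the exit has value $y\in[0,1]$. Value iteration shows that $g$ is concave, and $g(1)=1$. Let $y=1/2$ and $W(x)=7/8+x$. If the walk states are assigned the values $W$, the successor of $x$ is assigned at most $W(x)+Y$. This includes the two boundary cases, since $x+Y\ge-3/8$. The Bellman update at $x$ is thus at most
\[
1-\gamma+\gamma\big(W(x)+\rho(Y)\big)\le W(x)+(1-\gamma)(1/4-\gamma)\le W(x).
\]
By monotonicity, $g(1/2)\le7/8$. By concavity, $g$ has slope at least $1/4$ on $[0,1/2]$.

\emph{A block.} Put $m$ states in front of the walk. Each moves to $[0]$ with probability $1/(2L)$ and otherwise moves on. If $B$ is the indicator of moving on, such a state turns the value $v$ of the next state into
\[
\gamma\rho(vB)=\gamma v+\gamma\rho\big(-v(1-B)\big).
\]
This map has slope at least $\gamma/2\ge1/4$ by the Lipschitz property, and it is at most $(1-1/(2L))v$ by \eqref{eq:jensen}. The block formed by these $m$ states and the walk therefore maps exit values in $[0,1/2]$ to entrance values in $[0,1/2]$, with slope at least $4^{-m-1}$.

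\emph{Two MDPs.} Chain $j=\lfloor\min\{n,k\}/n_0\rfloor\ge1$ blocks. The last exit is a state $s_*$, which moves to $[0]$ in one MDP and to $[1/2]$ in the other. The two values $v_0,v_1$ of the first entrance satisfy $v_1-v_0\ge4^{-(m+1)j-1}$. At $s_1$, one action enters the chain and all the others lead to $[(v_0+v_1)/2]$. Since $\min\{n,k\}\,d\le2n$, we have used at most $j(d+m)+6\le n/4+6\le n$ states.

Entering is optimal in exactly one of the two MDPs, and the wrong decision loses at least
\[
4^{-(m+1)j-2}\ge4^{-k/4}/16\ge\sqrt\varepsilon/16>\varepsilon .
\]
The MDPs can be coupled to give the same observations until $s_*$ is visited, which has probability at most $e^{-\beta j/8}$ in each episode. Success with probability $2/3$ in both thus requires
\begin{equation}\label{eq:lb}
N\ge e^{\beta j/8}/3 .
\end{equation}

\emph{The polynomial term.} The remaining constructions do not use $Y$. Replace the chain by one state that moves to $s_*$ with probability $64\varepsilon$ and to $[\gamma/2]$ otherwise. By \eqref{eq:jensen}, $v_1-v_0\ge8\varepsilon$, and the same argument gives $N\ge1/(192\varepsilon)$.

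Next let $s_1$ move uniformly to one of $\ell$ states. In each of them an independent, uniformly chosen action leads to $[1]$, and the other actions lead to $[0]$. By \eqref{eq:jensen}, a policy that errs in a fraction $f$ of these states loses at least $f/4$. An episode tests at most one action in one of these states. With $\ell=1$, this gives $N+1\ge2A/3$. With $\ell=n-3$ and $N\le\ell/8$, it gives $\E f\ge7/16$, whereas success requires $\E f\le1/3+4\varepsilon<7/16$. Hence $N>(n-3)/8$.

As $\varepsilon\le e^{-16}$, these bounds imply $nA/\varepsilon\le N^6$, and \eqref{eq:lb} implies $e^{\beta j/8}\le N^2$. Finally, $\beta j\ge\Lambda/(4n_0)$.
\end{proof}

\subsection{Comparing Worst-Case and True Episodes}

We now show that $\rho$ cannot magnify rare events much more than in the construction above. In this subsection and the next, let
\begin{gather*}
d=\lceil n/k\rceil,\qquad\beta=\beta_d(\gamma)+3,\qquad\theta=e^{\beta\delta},\qquad D=4L\min\{\beta,d\},\\
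\Theta=\theta^{4(n+1)},\qquad\Gamma=2\Theta\cdot16^{4D+2}.
\end{gather*}
Note that $D\ge4$. The first lemma splits a worst-case distortion into two parts. One is a bounded multiplicative change, whose effect is limited by the number of states. The other is paid for by $\psi$, whose total is limited by \eqref{eq:budget}. Neither part accumulates with the length of an episode.

\begin{lemma}\label{lem:split}
Let the probability vectors $p,q$ and the number $\psi$ satisfy \eqref{eq:super}, and put $\bar\psi=\psi+1-\gamma$. There is a probability vector $\tilde p$ with $\theta^{-2}p\le\tilde p\le\theta^2p$ such that
\begin{equation}\label{eq:chi}
\chi:=\sum_{j:\,p_j>0}\frac{(q_j-\tilde p_j)^2}{\tilde p_j}\le D\bar\psi .
\end{equation}
Moreover, every vector $W$ with entries in $[0,1]$ satisfies
\begin{equation}\label{eq:reverse}
p\cdot W\le\theta^2\,(2q\cdot W+D\bar\psi).
\end{equation}
\end{lemma}

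\begin{proof}
We work on the support of $p$. Let $\tilde p_j$ be the projection of $q_j$ onto $[cp_j,c\theta^2p_j]$. The sum of these numbers is at most $1$ for $c=\theta^{-2}$ and at least $1$ for $c=1$. Fix $c\in[\theta^{-2},1]$ for which it equals $1$.

Put $h=1-q/\tilde p$. Since $c\theta^2\ge1$, we have $q\le L\tilde p$, and so $|h|\le L$. Also
\[
\tilde p\cdot h=0,\qquad q\cdot h=-\chi,\qquad q\cdot h^2\le L\chi .
\]
We have $\tilde p_j=cp_j$ where $h_j>0$, and $\tilde p_j=c\theta^2p_j$ where $h_j<0$. Therefore
\begin{equation}\label{eq:odds}
p\cdot h_+=\theta^2\,p\cdot h_- .
\end{equation}

Let $\varphi(x)=1-e^{-\beta x}$, and define $X$ by $\varphi(X)=h/(2L)$. Then $|X|\le(\log2)/\beta<1/4$. View $X$ as a random variable under $p$, and round it randomly and without bias to an adjacent grid point. This gives a $d$-gamble $Y$ with $\E\varphi(Y)=\E\bar\varphi(X)$, where $\bar\varphi$ is the linear interpolant of $\varphi$ on the grid.

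Both $\varphi$ and $\bar\varphi$ vanish at $0$, and their slopes agree within a factor $\theta$ on each grid cell. Thus $\bar\varphi\ge\varphi/\theta$ on the positive axis and $\bar\varphi\ge\theta\varphi$ on the negative axis. By \eqref{eq:odds}, $\E\varphi(Y)\ge0$, that is, $\E e^{-\beta Y}\le1$. Since $\beta>\beta_d(\gamma)$, Definition~\ref{def:index}, \eqref{eq:jensen} and \eqref{eq:super} give
\begin{equation}\label{eq:test}
-(1-\gamma)\le\rho(Y)\le\rho_p(X)\le q\cdot X+\psi .
\end{equation}
Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we obtain
\[
\bar\psi\ge\frac1\beta\,q\cdot\log\Big(1-\frac h{2L}\Big)\ge\frac1\beta\Big(\frac{\chi}{2L}-\frac{L\chi}{4L^2}\Big)=\frac{\chi}{4L\beta}.
\]

Now take $X=\delta h/L$ instead. Its rounding $Y$ has values in $\{-\delta,0,\delta\}$, and \eqref{eq:odds} gives $\Pr(Y=\delta)=\theta^2\Pr(Y=-\delta)$. Again $\E e^{-\beta Y}\le1$, so \eqref{eq:test} holds and gives $\bar\psi\ge\delta\chi/L=\chi/(4Ld)$. This proves \eqref{eq:chi}.

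Finally, the Cauchy--Schwarz inequality gives
\[
\tilde p\cdot W-q\cdot W\le(\chi\;\tilde p\cdot W)^{1/2}\le(\chi+\tilde p\cdot W)/2 .
\]
Hence $\tilde p\cdot W\le2q\cdot W+\chi$, which implies \eqref{eq:reverse}.
\end{proof}

\begin{lemma}\label{lem:change}
Let $P$ and $Q$ be the transition matrix and a worst-case matrix of a policy in a normalized MDP with at most $n+1$ states. For every $w$ and every state $s$,
\begin{align}
F_Q[w](s)&\le4\big(\Theta\,F_P[w](s)\big)^{1/(4D+2)},\label{eq:markchange}\\
\Gamma^{-1}G_P(s,s)&\le G_Q(s,s)\le\Gamma\,G_P(s,s).\label{eq:greenchange}
\end{align}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} to each row, obtaining a matrix $\tilde P$ and a function $\chi$ on the states. Start an episode at $s$, and let $Z=\sum_t\gamma\chi(s_t)$, summed over its visits. By \eqref{eq:budget} and \eqref{eq:chi}, $G_Q(\gamma\chi)\le2D$ in every state. We have
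\[
Z^i\le i!\sum_{t_1\le\dots\le t_i}\gamma\chi(s_{t_1})\cdots\gamma\chi(s_{t_i}).
\]
Repeated use of the Markov property gives $\E_QZ^i\le i!\,(2D)^i$, and thus $\E_Qe^{Z/(4D)}\le2$.

Let $R$ be the likelihood ratio of the sequence of visited states under $Q$ with respect to $\tilde P$. A visit to $s_t$ contributes the factor $1$ if the episode stops, and $Q(s_t,s_{t+1})/\tilde P(s_t,s_{t+1})$ otherwise. Under $Q$, this factor has conditional mean $1+\gamma\chi(s_t)$. By the supermartingale inequality, $\E_Q[Re^{-Z}]\le1$.

Let $0<\eta\le1$. By Markov's inequality, both $e^Z\le\eta^{-4D}$ and $Re^{-Z}\le1/\eta$ hold outside an event of $Q$-probability at most $3\eta$. Every event $E$ therefore satisfies $\Pr_Q(E)\le3\eta+\eta^{-4D-1}\Pr_{\tilde P}(E)$. Balancing the two terms gives
\begin{equation}\label{eq:event}
\Pr\nolimits_Q(E)\le4\Pr\nolimits_{\tilde P}(E)^{1/(4D+2)}.
\end{equation}
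The event may involve the marks, since they do not change the likelihood ratio. Lemma~\ref{lem:forest} gives $F_{\tilde P}[w]\le\Theta F_P[w]$, which proves \eqref{eq:markchange}.

Let $\nu$ be the number of visits to $s$. Under any transition matrix, $\nu$ is geometric with mean $G(s,s)$, so $\Pr(\nu\le x)\le x/G(s,s)$. Put $z=16^{-(4D+2)}$ and $g=G_{\tilde P}(s,s)$. Each of the events $\{\nu\le zg\}$ and $\{\nu>g/z\}$ has probability at most $z$ under $\tilde P$, and so at most $1/4$ under $Q$ by \eqref{eq:event}. The first gives $G_Q(s,s)\ge3zg/4$. The second gives $3/4\le g/(zG_Q(s,s))$. By Lemma~\ref{lem:forest}, $g$ is within a factor $\Theta$ of $G_P(s,s)$, and \eqref{eq:greenchange} follows.
\end{proof}

A learner makes two kinds of error: it misses rare transitions, and it estimates the others only approximately. The next lemma bounds the effect of each.

\begin{lemma}\label{lem:sim}
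Fix a policy in two normalized MDPs with the same rewards and at most $n+1$ states. Let $P,P'$ be its transition matrices and $V,V'$ its values.
\begin{enumerate}
\item[(a)] If $P\ge\operatorname{diag}(1-u)P'$ with $0\le u\le1$, and $F_{P'}[u](s_1)\le\zeta$, then
\[
|V(s_1)-V'(s_1)|\le8(3L\Theta\zeta)^{1/(4D+2)}.
\]
\item[(b)] If $P$ and $P'$ agree entrywise within a factor $e^\kappa$, where $e^{2(n+1)\kappa}\le2$, then
\[
\|V-V'\|_\infty\le20(n+1)LD\theta^2\Gamma^2\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q,Q'$ be worst-case matrices, and write $P_s$ for row $s$ of $P$. Put $\Delta=V'-V$ and $b(s)=|\rho_{P'_s}(V')-\rho_{P_s}(V')|$. The supergradient inequality gives
\begin{equation}\label{eq:diff}
\Delta\le b+\gamma Q\Delta .
\end{equation}

(a) The rows $P_s$ and $P'_s$ can be coupled to disagree with probability at most $u(s)$, so $b\le Lu$. Let $w=\min\{1,Lu\}$. Averaging $\Delta\le1$ and \eqref{eq:diff} with weights $w$ and $1-w$ gives $\Delta\le2w+(1-w)\gamma Q\Delta$. Hence $\Delta\le2F_Q[w]$. Exchanging the two models gives $-\Delta\le2F_{Q'}[w]$.

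Along any path,
\[
1-\prod_t(1-w(s_t))\le L\min\Big\{1,\sum_tu(s_t)\Big\}\le2L\Big(1-\prod_t(1-u(s_t))\Big).
\]
Thus $F_{P'}[w](s_1)\le2L\zeta$. Episodes of $P$ and $P'$ from $s_1$ can be coupled to disagree with probability at most $\zeta$, so $F_P[w](s_1)\le3L\zeta$. Now apply \eqref{eq:markchange} in both models.

(b) Fix $s$. Put $W(j)=|V'(j)-V'(s)|$ and $g=G_{Q'}(s,s)$, and note that $1-\gamma\le1/g$. A maximal coupling gives
\[
b(s)\le L\sum_j|P_s(j)-P'_s(j)|\,W(j)\le2\kappa L\;P'_s\cdot W .
\]
Let $h(j)$ be the probability that an episode of $Q'$ started at $j$ visits $s$, so that $1/g=1-\gamma Q'_s\cdot h$. Since $V'\ge\gamma Q'V'$ and $V'\ge0$, optional stopping gives $V'(j)\ge h(j)V'(s)$. Therefore
\[
Q'_s\cdot(V'(s)-V')_+\le1-Q'_s\cdot h\le1/g,\qquad Q'_s\cdot V'-V'(s)\le1-\gamma\le1/g .
\]
Together these give $Q'_s\cdot W\le3/g$. By \eqref{eq:budget} in the second model, $\psi'(s)\le2/g$, so $\bar\psi'(s)\le3/g$. Then \eqref{eq:reverse} gives
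\[
P'_s\cdot W\le\theta^2(6+3D)/g\le5D\theta^2/g .
\]
By \eqref{eq:greenchange} in both models and Lemma~\ref{lem:forest}, $G_Q(s,s)\le2\Gamma^2g$. Hence $G_Q(s,s)\,b(s)\le20LD\theta^2\Gamma^2\kappa$.

By \eqref{eq:diff}, every entry of $\Delta$ is at most $\sum_sG_Q(s,s)\,b(s)$. The same bound for $-\Delta$ follows by symmetry.
\end{proof}

\subsection{The Algorithm and the Upper Bound}

Algorithm~\ref{alg} produces a model to which Lemma~\ref{lem:sim} applies. Its exploration is risk neutral. It does not use the rewards, and it depends on $\rho$ only through the threshold $M$ and the number of episodes $T$.

A triple $(s,a,s')$ becomes \emph{known} when it is observed for the $M$-th time. At that moment it receives the permanent weight $M/t$, where $t$ is the number of times $(s,a)$ has been played. The estimate $\hat P(\cdot|s,a)$ is proportional to the weights of the known triples $(s,a,\cdot)$. If there are none, it leads to an extra absorbing state $\bot$ with reward zero.

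\begin{algorithm}[ht]
\caption{Risk-averse learning by risk-neutral exploration.}\label{alg}
\begin{algorithmic}[1]
\FOR{episode $1,\dots,T$}
\STATE Draw a state-action pair $(s,a)$ uniformly at random.
\STATE In the model $\hat P$, compute a policy $\pi_{s,a}$ that maximizes, from every state, the probability of visiting $s$ before the episode stops. Set $\pi_{s,a}(s)=a$.
\STATE Run $\pi_{s,a}$ for one episode, and update the weights and $\hat P$.
\ENDFOR
\STATE Return a policy that is optimal for the nested objective in $\hat P$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $L$, such that
\[
\log N\le C\big(\log(nA/\varepsilon)+\Lambda\big).
\]
Algorithm~\ref{alg} attains this bound.
\end{theorem}

\begin{proof}
With a large absolute constant $C_0$, set
\begin{gather*}
\zeta=\frac{(\varepsilon/32)^{4D+2}}{3L\Theta},\qquad\kappa=\frac{\varepsilon}{80(n+1)LD\theta^2\Gamma^2},\\
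M=\big\lceil C_0\kappa^{-2}\log(nA)\big\rceil,\qquad T=\big\lceil24Mn^4A^2/\zeta\big\rceil .
\end{gather*}

\emph{Estimation.} Draw an infinite i.i.d.\ sequence of successors for each pair $(s,a)$ in advance. These sequences determine all the weights that can ever be assigned. By Chernoff's bound and a union bound, with probability at least $5/6$ every weight is \emph{accurate}, that is, within a factor $e^{\kappa/2}$ of the true transition probability.

Let $u(s,a)$ be the true probability that $(s,a)$ produces an unknown triple. Let $P^\circ(\cdot|s,a)$ be $P(\cdot|s,a)$ conditioned on producing a known triple, or the point mass at $\bot$ if $u(s,a)=1$. Both $P^\circ$ and $\hat P$ define normalized MDPs. If the weights are accurate, they agree within a factor $e^\kappa$. For a policy $\pi$, the probability that a true episode contains an unknown triple equals $F^\pi_{P^\circ}[u](s_1)$, where $u$ is evaluated at the actions of $\pi$. This probability does not increase as more triples become known.

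\emph{Exploration.} Call an episode \emph{open} if, at its start, the weights assigned so far are accurate and some policy $\pi$ has $F^\pi_{P^\circ}[u](s_1)>\zeta$. In that case, a union bound gives a state $s$ such that $F^\pi_{P^\circ}[w](s_1)>\zeta/n$, where $a=\pi(s)$ and $w=u(s,a)\one_{\{s\}}$.

Consider any policy that plays $a$ at $s$, and let $h(j)$ be its probability of visiting $s$ from $j$ in $\hat P$. Then
\[
F_{\hat P}[w](s_1)=\frac{h(s_1)\,u(s,a)}{1-(1-u(s,a))\,\gamma\,\hat P(\cdot|s,a)\cdot h}.
\]
This is nondecreasing in $h$, so $\pi_{s,a}$ maximizes it, whatever the value of $u(s,a)$. Two applications of Lemma~\ref{lem:forest} give $F^{\pi_{s,a}}_{P^\circ}[w](s_1)\ge\zeta/(4n)$. An open episode thus contains an unknown triple with conditional probability at least $\zeta/(4n^2A)$.

At most $Mn^2A$ episodes can contain an unknown triple. The expected number of open episodes is therefore at most $4Mn^4A^2/\zeta\le T/6$, and all $T$ episodes are open with probability at most $1/6$. Consequently, with probability at least $2/3$, the final weights are accurate and $F^\pi_{P^\circ}[u](s_1)\le\zeta$ for every $\pi$.

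\emph{Planning.} On this event, apply Lemma~\ref{lem:sim}(a) to $P,P^\circ$ and Lemma~\ref{lem:sim}(b) to $P^\circ,\hat P$. Each error is at most $\varepsilon/4$. Every policy is thus evaluated at $s_1$ to within $\varepsilon/2$, and the returned policy is $\varepsilon$-optimal.

\emph{Counting.} Up to a factor depending on $L$, $\log T$ is at most $\log(nA/\varepsilon)+Dk+\log\Theta$. We have
\[
\log\Theta=(n+1)\beta/d\le2\min\{n,k\}\beta\le2\Lambda+6k .
\]
If $k<n$, then $Dk\le4Lk\beta=4L(\Lambda+3k)$. If $k\ge n$, then $d=1$ and $Dk=4Lk$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together establish \eqref{eq:main}.

\subsection{Polynomial and Horizon-Free Learnability}

\begin{theorem}\label{thm:class}
Let $\rho$ be as in Definition~\ref{def:rho}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $N$ is bounded by a polynomial in $n$, $A$, $1/\varepsilon$ and $H$.
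\item[(ii)] $N$ is bounded by a polynomial in $n$, $A$ and $1/\varepsilon$, uniformly in $\gamma$.
\item[(iii)] $\sup_{d,\gamma}\beta_d(\gamma)<\infty$.
\item[(iv)] The variance condition \eqref{eq:quad} holds.
\end{enumerate}
The expectation is the only coherent $\rho$ with these properties.

Furthermore, $\sup_\gamma N<\infty$ for all $n,A,\varepsilon$ if and only if $c_\rho>0$. In that case $N\le(Ae^n/\varepsilon)^C$, where $C$ depends only on $L$ and $c_\rho$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is immediate. Assume (i), say $N\le(nAH/\varepsilon)^{C_1}$. Fix $d$, $\gamma$ and $A$. Take $n=dk$ and let the integer $k$ tend to infinity. Theorem~\ref{thm:lower} gives $\beta_d(\gamma)\le C_1/c$, which is (iii).

(iv)$\Rightarrow$(iii). For real $y$ and $y'=\min\{y,2\}$, we have $1-e^{-y}\le y'-y'^2/4$. Hence, for $\beta>0$ and $Y'=\min\{Y,2/\beta\}$,
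\begin{equation}\label{eq:trunc}
\E e^{-\beta Y}\le1\quad\Longrightarrow\quad\E Y'\ge\tfrac\beta4\,\E Y'^2 .
\end{equation}
If $Y$ is such a $d$-gamble and $\beta\ge4K$, then $\rho(Y)\ge\rho(Y')\ge\E Y'-K\Var Y'\ge0$. Thus $\beta_d(\gamma)\le4K$.

(iii)$\Rightarrow$(iv). Take $\beta$ larger than the supremum. Letting $\gamma\to1$ shows that $\E e^{-\beta Y}\le1$ implies $\rho(Y)\ge0$ for every $d$-gamble. Rounding upward and letting $d\to\infty$ extends this to all $Y$ with $|Y|\le1/4$. If $X$ takes values in an interval of length $1/4$, apply this to $Y=X+\beta^{-1}\log\E e^{-\beta X}$. We get
\[
\rho(X)\ge-\beta^{-1}\log\E e^{-\beta X}\ge\E X-\beta e^\beta\Var X .
\]
For general $X\in[0,1]$, let $X'$ be its projection onto $[\E X-1/8,\E X+1/8]$. Then $\Var X'\le\Var X$. Also $\E|X-X'|\le2\Var X$, because $(|x|-1/8)_+\le2x^2$. So \eqref{eq:quad} holds with $K=\beta e^\beta+2(L+1)$.

If $\rho$ is coherent, apply \eqref{eq:quad} to $tX$ and let $t\downarrow0$. With \eqref{eq:jensen}, this gives $\rho=\E$.

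If $c_\rho>0$, then \eqref{eq:indexbound} gives $\Lambda\le8n\log(1+L/c_\rho)$, and Theorem~\ref{thm:upper} applies. Conversely, suppose that $\sup_\gamma N<\infty$ for $n=k=n_0$. Then $\sup_\gamma\beta_1(\gamma)<\infty$ by Theorem~\ref{thm:lower}, so $\theta$ and $D$ are bounded uniformly in $\gamma$. Apply \eqref{eq:reverse} on a two-point space to $W=\one_U$, with $q$ a supergradient at $W$. This gives
\[
\Pr(U)\le\theta^2D\,\big(\rho(\one_U)+1-\gamma\big).
\]
Letting $\gamma\to1$ shows that $c_\rho>0$.
\end{proof}

\section{Rates for Common Risk Measures}

We evaluate the index for two families, and Table~\ref{tab} lists the resulting rates. In this section, constants may depend on the parameters of $\rho$.

\begin{table}[ht]
\centering
\caption{For $n\ge k\ge n_0$, $\log N\asymp\log(nA/\varepsilon)+{}$the term shown.}\label{tab}
\begin{tabular}{lccc}
\toprule
One-step risk measure & Additional term & Polynomial & Horizon-free\\
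\midrule
OCE with a $C^2$ utility & $0$ & yes & yes\\
OCE of order $\sigma\in(1,2)$ & $k\min\{n/k,H^{1/\sigma}\}^{2-\sigma}$ & no & yes\\
Mean--CVaR, $0<\lambda<1$ & $\min\{n,kH\}$ & no & yes\\
CVaR & $n\log(1+kH/n)$ & no & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Mixtures of Expectation and CVaR}

Let $\rho=(1-\lambda)\E+\lambda\,\mathrm{CVaR}_\alpha$, with the lower-tail CVaR, $0<\alpha<1$ and $0<\lambda\le1$. This is the one-step measure of \cite{ys22}. We claim that
\[
1+\beta_d(\gamma)\asymp\begin{cases}\min\{d,H\},&\lambda<1,\\ d\log(1+H/d),&\lambda=1.\end{cases}
\]
The upper bounds follow from \eqref{eq:indexbound} and $c_\rho\ge1-\lambda$.

For the lower bounds we may assume that $H$ is large. Let $Y=\pm b$ with probabilities $p_\pm$, and $Y=0$ otherwise, where $p_-<p_+=\min\{\alpha,1-\alpha\}$. Its Lundberg exponent is $b^{-1}\log(p_+/p_-)$, and
\[
\rho(Y)=b\big[(1-\lambda)(p_+-p_-)-\lambda p_-/\alpha\big].
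\]
Fix $p_-$ so close to $p_+$ that the bracket is negative. The smallest grid point $b>0$ with $\rho(Y)<-1/H$ then gives an exponent of order $\min\{d,H\}$. If $\lambda=1$ and $H/d$ is large, take $b=\delta$ and $p_-=2\alpha/(H\delta)$ instead. This gives an exponent of order $d\log(H/d)$.

\subsection{Optimized Certainty Equivalents}

Let $\rho(X)=\max_\eta\{\eta+\E\,\phi(X-\eta)\}$, where $\phi:\mathbb R\to\mathbb R$ is concave and nondecreasing, with $\phi(0)=0$ and $\phi'(0)=1$ \cite{bt07}. If $\phi$ is $C^2$ near zero, then $\phi(x)\ge x-Kx^2$ on $[-1,1]$ for some $K$. The choice $\eta=\E X$ then gives \eqref{eq:quad}. This covers the entropic and monotone mean--variance criteria.

The OCE of order $\sigma\in(1,2)$ has $\phi(x)=x-|x|^\sigma/\sigma$ for $x\le1$, with $\phi$ constant afterwards. When $X$ takes values in an interval of length one,
\[
\rho(X)=\E X-\tfrac1\sigma\min_\eta\E|X-\eta|^\sigma .
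\]
In particular $c_\rho\ge1-1/\sigma$. Put $b=\max\{\delta,H^{-1/\sigma}\}$. We claim that $1+\beta_d(\gamma)\asymp b^{\sigma-2}$. By \eqref{eq:indexbound}, it suffices to consider small $b$.

Let $\beta=4b^{\sigma-2}$, so that $2/\beta\ge\delta$, and let $Y$ be a $d$-gamble with $\E e^{-\beta Y}\le1$. The nonzero values of $Y'=\min\{Y,2/\beta\}$ have modulus at least $\delta$, and hence $|Y'|^\sigma\le b^{\sigma-2}Y'^2+1/H$. By \eqref{eq:trunc},
\[
\rho(Y)\ge\E Y'-\E|Y'|^\sigma\ge-1/H .
\]
The condition $\E e^{-\beta Y}\le1$ becomes stronger as $\beta$ increases, so $\beta_d(\gamma)\le4b^{\sigma-2}$.

Conversely, take a grid point $x\in[4b,5b]$, and let $Y=\pm x$ have mean $x^\sigma/8$. Both outcomes have probability at least $7/16$, so $\rho(Y)<-x^\sigma/4\le-1/H$. The Lundberg exponent of $Y$ is at least $x^{\sigma-2}/4$, which proves the claim.

\section{CONCLUSIONS}

We determined, up to a polynomial, the number of episodes needed to learn a normalized discounted MDP under any nested Lipschitz, law-invariant convex risk measure. If the risk premium is at most proportional to the variance, polynomially many episodes suffice for all discount factors at once. Otherwise no polynomial suffices, even one that may depend on the horizon. This supports the choice of objective in \cite{ys22}. Their mean--CVaR measure gives a risk-neutral problem when applied to stage rewards, but it requires $\exp(\Omega(\min\{n,H\log(1/\varepsilon)\}))$ episodes when applied to continuation values.

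Three questions remain. Our bounds do not identify the degree of the polynomial. They do not cover risk measures that fail the Lipschitz property, such as entropic value-at-risk. Finally, Algorithm~\ref{alg} stores a model, and we do not know whether a Q-learning method can match its guarantee.

\end{document}
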